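# Empirical Quantizer Design When the Noisy Source Cannot Be Deconvolved

Claude

*Autonomous unpublished manuscript*

**Abstract—** A vector quantizer is to be designed from noisy training vectors for a source observed in independent additive noise of known distribution. For squared error, a consistent design is shown to exist for every noise distribution and all sources with finite second moment, even when the data do not determine the source distribution. For $r$th power distortion, $r>0$, a design consistent for all sources with finite $r$th moment exists if and only if $r$ is an even integer or the characteristic function of the noise vanishes on no nonempty open set. This holds in every dimension, for every number of levels, and over every known discrete memoryless channel. For general difference distortion measures of regular power growth, a spectral condition is shown to be sufficient. If the noise has a bounded, almost everywhere positive density, the condition is also necessary for consistency at all numbers of levels. Among these distortion measures, only polynomials can be handled under every noise. For polynomials, $m$ training vectors give excess distortion $O(m^{-1/2+\epsilon})$, provided that source and noise have enough bounded moments and the characteristic function of the noise decays fast enough.

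**Index Terms—** Empirical quantizer design, noisy source, consistency, deconvolution, identifiability, fractional Laplacian.

## I. INTRODUCTION

When clean training vectors are available, the consistency of empirical quantizer design depends little on the distortion measure. It was proved for broad classes of distortions by Pollard [1] and by Abaya and Wise [2]. For squared error and bounded sources, convergence rates were given by Linder, Lugosi, and Zeger [3] and by Bartlett, Linder, and Lugosi [4].

In noisy source coding [5]–[7], the encoder sees $Y=X+\nu$ and the decoder must reproduce $X$. Linder, Lugosi, and Zeger [8] studied the design of such a quantizer from samples of $Y$ alone. They proved consistency for squared error when the source is bounded and the noise has a bounded density whose characteristic function $\zeta$ is almost everywhere nonzero. Their method first recovers the source density with an extension of Devroye's deconvolution estimate [9].

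For unrestricted sources, deconvolution is impossible if $\zeta$ vanishes on an open set, since different sources then produce the same distribution of $Y$ (see [9], [10]). Later work has also relied on recovering the source. Loustau [11] learned a codebook for the clean source from noisy samples when $\zeta$ has no zeros. Vashistha, Sarkar, and Farahi [12] derived denoising rates from deconvolution rates.

It is known, on the other hand, that the conditional mean can often be written directly in terms of the distribution of $Y$. This idea goes back to Robbins [13]. Raphan and Simoncelli [14] gave a formula for additive noise involving $\nabla\log\zeta$, and Averkamp and Houdré [15] gave unbiased risk estimates for infinitely divisible noise. For Gaussian noise, nearly parametric denoising rates are known [16], [17].

This paper asks whether the source has to be recoverable for its optimal quantizer to be learnable. The answer depends on the distortion measure. Take, for example, the scalar noise density $\sin^2 z/(\pi z^2)$, whose characteristic function vanishes outside $[-2,2]$. Under this noise, optimal quantizers can be learned for squared error and for fourth power error, but not for absolute or cubic error.

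The reason is that multiplication by $\|x\|^r$ acts on Fourier transforms as the operator $(-\nabla^2)^{r/2}$. For even $r$ this operator is local, so the frequencies erased by the noise are never needed. For other $r$ it has a strong nonlocality property, which goes back to Riesz [18] and is used in inverse problems [19]. We show that this property makes the erased frequencies matter, whatever the encoding regions are. Even exponents are exceptional for a related reason in Rudin's equimeasurability theorem [20].

Section II contains the definitions, which allow source noise and channel noise at the same time. In Section III, Theorem 1 gives sufficient conditions for consistency, and Corollary 1 removes all conditions on the noise from the consistency result of [8]. Section IV contains the converses. Theorem 2 settles the question for every power distortion and every noise, and also determines which tail conditions on the source restore consistency. Theorem 3 treats other distortion measures. In Section V, Theorem 4 shows that convergence can be fast even when the source is not identifiable.

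## II. PRELIMINARIES

### A. Distortion Measures and Spectra

The source $X\in\mathbb R^k$ has unknown distribution $P$. The noise $\nu$ is independent of $X$ and has known distribution $H$, so $Y=X+\nu$ has distribution $P*H$. We write $\hat\mu(t)=\int e^{it\cdot x}\mu(dx)$, and set $\zeta=\hat H$ and
$$S=\text{closure of }\{t:\zeta(t)\ne0\}.$$
Then $S=-S$, and $S$ contains a neighborhood of the origin.

Reproducing $x$ by $c$ costs $\rho(x-c)$. We call $\rho$ *regular of order* $r>0$ if it is continuous, $\rho(0)=0$, $\rho(x)>0$ for $x\neq0$, its weak gradient is locally integrable, and for some $B>0$
$$\rho(x)\ge \|x\|^r/B,\qquad \|\nabla\rho(x)\|\le B\|x\|^{r-1}\qquad(\|x\|\ge1).$$
Examples are $\|x\|^r$ for every $r>0$, powers of other norms, and Huber's loss. Regularity implies that $\rho(x)\le C(1+\|x\|^r)$ and that, for fixed $c$,
$$\rho(x-c)-\rho(x)=O(\|x\|^{r-1})\quad\text{as }\|x\|\to\infty. \tag{1}$$

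If $u$ is bounded and $\int(1+\|x\|^r)|u|\,dx<\infty$, then $\int\rho(x-c)u(x)\,dx$ is continuously differentiable in $c$, with
$$\nabla_c\int\rho(x-c)u(x)\,dx=-\int\nabla\rho(x-c)\,u(x)\,dx. \tag{2}$$
Indeed, (2) holds weakly by Fubini's theorem. To see that the right side is continuous, split $\nabla\rho$ into an integrable part and a part bounded by $C(1+\|x\|^r)$, and use continuity of translation in $L_1$ and in weighted $L_1$.

The *spectrum* $\Lambda$ of $\rho$ is the support of its Fourier transform as a tempered distribution. Since $\rho$ is real, $\Lambda=-\Lambda$. Recall that $\Lambda=\{0\}$ exactly when $\rho$ is a polynomial.

### B. Quantizers and Designs

An $N$-level quantizer $Q$, $N\ge1$, consists of a measurable encoder $Q_C:\mathbb R^k\to\{1,\dots,N\}$ and codevectors $c_1,\dots,c_N\in\mathbb R^k$. The index $Q_C(Y)$ passes through a channel with known transition probabilities $p(j|i)$ and is received as $J\in\{1,\dots,N\}$. The noiseless channel is a special case. Put
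$$D_P(Q)=E\rho(X-c_J),\qquad D_N^*(P)=\inf_Q D_P(Q).$$

For given codevectors, the best encoder minimizes over $i$ the quantity
$$G_i(y)=\sum_j p(j|i)\,E[\rho(X-c_j)\mid Y=y]. \tag{3}$$
If $E\|X\|^r<\infty$, an optimal quantizer exists. To see this, allow $c_j=\infty$, with $\rho(\infty)=\infty$ and $0\cdot\infty=0$. By Fatou's lemma, $E\min_iG_i(Y)$ is lower semicontinuous on the resulting compact space of codebooks, so it attains a finite minimum. At a minimizer, infinite codevectors are used with probability zero and can be replaced by $0$.

Let $\mathcal P_r$ be the class of sources with $E\|X\|^r<\infty$. For a continuous nondecreasing function $\theta:[0,\infty)\to[0,\infty)$, let
$$\mathcal P_{r,\theta}=\{P\in\mathcal P_r: Ee^{\theta(\|X\|)}<\infty\}.$$
The choice $\theta=0$ gives $\mathcal P_r$.

A *design* produces a quantizer $Q_m$ from independent copies $Y_1,\dots,Y_m$ of $Y$. It may depend on $H$, $\rho$, $N$, the channel, and the class of sources. It is *consistent* on a class if $E D_P(Q_m)\to D_N^*(P)$ for every $P$ in the class. We call it *strongly consistent* if, in addition, $D_P(Q_m)\to D_N^*(P)$ almost surely.

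Two sources $P_+,P_-$ with average $P_0$ are called *confusable* if $P_+*H=P_-*H$ and
$$2\eta:=2D_N^*(P_0)-D_N^*(P_+)-D_N^*(P_-)>0.$$
Since $D_P(Q)$ is linear in $P$, every quantizer then satisfies
$$[D_{P_+}(Q)-D_N^*(P_+)]+[D_{P_-}(Q)-D_N^*(P_-)]\ge2\eta. \tag{4}$$
The training data have the same distribution under both sources. Hence, for every design and every $m$, the expected excess distortion is at least $\eta$ for one of them. By (4), even convergence in probability for both sources is impossible.

## III. CONSISTENT DESIGN

**Theorem 1:** Let $\rho$ be regular of order $r$, and let $k$, $N$, $H$, and the channel be arbitrary.

a) If
$$S+\Lambda\subseteq S, \tag{5}$$
then there is a strongly consistent design on $\mathcal P_r$.

b) If $\int_1^\infty\theta(t)t^{-2}\,dt=\infty$, then there is a strongly consistent design on $\mathcal P_{r,\theta}$.

Condition (5) holds for every distortion measure when $S=\mathbb R^k$, and for every noise when $\rho$ is a polynomial. For squared error the mechanism is visible in the identity
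$$E[Xe^{it\cdot Y}]=-i\,\zeta(t)\nabla\hat P(t).$$
On the open set where $\zeta\neq0$, the distribution of $Y$ determines $\hat P$ and hence $\nabla\hat P$. Elsewhere the right side is zero. Thus $M(y)=E[X|Y=y]$ is always determined by the distribution of $Y$.

**Corollary 1:** For squared error and every noise distribution, there is a strongly consistent design on $\mathcal P_2$. There is also an estimate $M_m$, based on $Y_1,\dots,Y_m$, such that $E\|M_m(Y)-M(Y)\|^2\to0$ for every $P\in\mathcal P_2$.

In particular, the $L_2$ consistent estimate required by the design method of [8, Sec. IV] exists for every independent additive noise. The proofs use two lemmas.

**Lemma 1:** Assume (5). If $P,P'\in\mathcal P_r$ and $P*H=P'*H$, then $E[\rho(X-c)q(Y)]$ is the same under $P$ and $P'$ for every $c$ and every bounded measurable $q$.

*Proof:* Put $\Delta=P-P'$ and $f=\rho(\cdot-c)$. The spectrum of $f$ is $\Lambda$. We must show that the finite signed measure $(f\Delta)*H$ is zero. Taking Fourier transforms, it suffices to prove that $\int f\,d\mu=0$ for $\mu(dx)=e^{it\cdot x}\Delta(dx)$ whenever $\zeta(t)\ne0$.

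Since $\hat\Delta\zeta=0$, the continuous function $\hat\Delta$ vanishes on $S$. Some ball of radius $2\epsilon$ about $t$ lies in $S$. By (5), $\hat\mu=\hat\Delta(t+\cdot)$ therefore vanishes on the $2\epsilon$-neighborhood of $\Lambda$.

Let $\chi$ be a Schwartz probability density with $\chi(0)>0$ and with $\hat\chi$ supported in the unit ball. For $0<s<\epsilon$, define
$$\mu_s=(\chi(s\,\cdot)\mu)*(s^{-k}\chi(\cdot/s)).$$
This is a Schwartz function whose transform has compact support disjoint from $\Lambda$. Hence
$$0=\int f\mu_s\,dx=\iint f(x+sz)\chi(z)\chi(sx)\,dz\,\mu(dx).$$
As $s\to0$, dominated convergence gives $\chi(0)\int f\,d\mu=0$. ∎

The next lemma uses a minimum distance fit, as is customary in empirical Bayes theory [21]. The fitted source need not converge to $P$.

**Lemma 2:** Let $\ell_1,\ell_2,\dots$ be continuous functions on $\mathbb R^k\times\mathbb R^k$. Assume that each $\sup_y|\ell_l(x,y)|$ is locally bounded and is $o(\|x\|^r)$ as $\|x\|\to\infty$. Assume also that on $\mathcal P_{r,\theta}$ each $R_l(P)=E\ell_l(X,Y)$ depends only on $P*H$. Then there are indices $L_m=L_m(Y_1,\dots,Y_m)$ such that
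$$R_{L_m}(P)\to\inf_lR_l(P)$$
almost surely and in expectation, for every $P\in\mathcal P_{r,\theta}$ for which the infimum is finite.

*Proof:* The classes
$$\mathcal K_n=\{P:E[\|X\|^r+e^{\theta(\|X\|)}]\le n\}$$
are weakly compact and increase to $\mathcal P_{r,\theta}$. The function $x\mapsto\int\ell_l(x,x+z)H(dz)$ is continuous and $o(\|x\|^r)$, so $R_l$ is weakly continuous on $\mathcal K_n$.

Let $d(\mu,\mu')$ be the distance between $\hat\mu$ and $\hat\mu'$ in $L_2$ of the standard Gaussian measure. Then $d(P*H,P'*H)$ is continuous on $\mathcal K_n^2$ and vanishes only if $P*H=P'*H$. By compactness, there is $\delta_n>0$ such that, for $P,P'\in\mathcal K_n$,
$$d(P*H,P'*H)\le\delta_n\quad\Longrightarrow\quad\max_{l\le n}|R_l(P)-R_l(P')|\le1/n. \tag{6}$$

Let $\mu_m$ be the empirical distribution of the data. We have $E\,d(\mu_m,P*H)\le m^{-1/2}$, and changing one training vector changes this distance by at most $2/m$. By McDiarmid's inequality [22],
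$$d(\mu_m,P*H)\le2m^{-1/4} \tag{7}$$
except with probability at most $e^{-\sqrt m/2}$.

Let $n=n(m)\to\infty$ so slowly that, for large $m$, we have $5m^{-1/4}\le\delta_n$ and $|\ell_l(x,y)|\le m(1+\|x\|^r)$ for all $l\le n$. From a fixed dense sequence in $\mathcal K_n$, take the first $P_m$ with $d(P_m*H,\mu_m)\le3m^{-1/4}$. Let $L_m$ be the first minimizer of $R_l(P_m)$ over $l\le n$. If there is no such $P_m$, put $L_m=1$.

For large $m$ the true source lies in $\mathcal K_n$. On the event (7), $P_m$ then exists, and (6) gives
$$R_{L_m}(P)\le\min_{l\le n}R_l(P)+2/n.$$
The Borel–Cantelli lemma gives almost sure convergence. The complement of (7) contributes $O(me^{-\sqrt m/2})$ to the expectation. ∎

*Proof of Theorem 1:* A *soft encoder* is a continuous map $q=(q_1,\dots,q_N)$ from $\mathbb R^k$ to the probability simplex. It sends index $i$ with probability $q_i(Y)$. Take a countable family of soft encoders that is dense under locally uniform convergence, and list all pairs $(q,c)$ of such an encoder and a rational codebook. Write $D_P(q,c)$ for the distortion of a pair.

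Every measurable encoder is a limit, in $(P*H)$-probability, of members of this family. Dominated convergence therefore shows that the infimum of $D_P(q,c)$ over the list is at most $D_N^*(P)$. By (3) it is not smaller.

To each pair associate
$$\ell(x,y)=\sum_{i,j}q_i(y)p(j|i)\,[\rho(x-c_j)-\rho(x)],$$
so that $E\ell(X,Y)=D_P(q,c)-E\rho(X)$. The growth condition of Lemma 2 follows from (1). In case a), the remaining condition follows from Lemma 1, with $\theta=0$.

In case b) we use Beurling's gap theorem [23, Ch. VII]: if a finite complex measure $\mu$ on $\mathbb R$ satisfies
$$\int_1^\infty t^{-2}\log|\mu|([t,\infty))\,dt=-\infty$$
and $\hat\mu$ vanishes on an interval, then $\mu=0$. Suppose that $P,P'\in\mathcal P_{r,\theta}$ and $P*H=P'*H$. The projection of $P-P'$ onto any line through the origin has tails $O(e^{-\theta(t)})$, and its transform vanishes near zero. All these projections are therefore zero, and $P=P'$.

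In either case, Lemma 2 selects pairs with $D_P(q,c)\to D_N^*(P)$ almost surely and in expectation. It remains to make the encoder deterministic. Keep the codebook, and let $Q_C(y)$ be the first index maximizing $q_i(y)$. Put $G=\min_iG_i$, with $G_i$ as in (3). The largest $q_i$ is at least $1/N$, so
$$G_{Q_C(y)}(y)-G(y)\le N\sum_iq_i(y)[G_i(y)-G(y)].$$
Since $EG(Y)\ge D_N^*(P)$, it follows that
$$D_P(Q)-D_N^*(P)\le N[D_P(q,c)-D_N^*(P)].\qquad∎$$

*Proof of Corollary 1:* The first assertion is Theorem 1a). For the second, let $f_1,f_2,\dots$ be uniformly dense among the compactly supported continuous maps $\mathbb R^k\to\mathbb R^k$. Apply Lemma 2 to
$$\ell_l(x,y)=\|f_l(y)\|^2-2x\cdot f_l(y).$$
Here $R_l(P)=E\|f_l(Y)-M(Y)\|^2-E\|M(Y)\|^2$. This depends only on $P*H$, by the identity preceding the corollary. The $f_l$ are dense in $L_2(P*H)$, so $M_m=f_{L_m}$ has the required property. ∎

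## IV. WHEN NO DESIGN IS CONSISTENT

### A. Power Distortions

**Theorem 2:** Let $\rho(x)=\|x\|^r$, $r>0$, and fix any $k$, $N$, $H$, $\theta$, and channel. A consistent design on $\mathcal P_{r,\theta}$ exists if and only if at least one of the following holds:

i) $r$ is an even integer;

ii) the zero set of $\zeta$ has empty interior;

iii) $\int_1^\infty\theta(t)t^{-2}\,dt=\infty$.

If one of them holds, the design can be chosen strongly consistent. If none holds, $\mathcal P_{r,\theta}$ contains two confusable sources with smooth densities and finite moments of all orders.

The proofs also show that $P*H$ determines $P$ throughout $\mathcal P_{r,\theta}$ exactly when ii) or iii) holds. Thus the even integers are the only exponents for which design is possible without identifiability.

The difficulty in the converse is that the optimal encoding regions are not known explicitly. The following lemma lets us avoid describing them. It is a form of the unique continuation property of the fractional Laplacian [18], [19], and is proved in the Appendix for completeness.

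**Lemma 3:** Suppose that $r>0$ is not an even integer, and that $\int(1+\|x\|)^n|u(x)|\,dx<\infty$ for all $n$. If the Fourier transforms of $u$ and $\|x\|^ru$ vanish on a common nonempty open set, then $u=0$ almost everywhere.

*Proof of Theorem 2:* Sufficiency follows from Theorem 1. Assume that i)–iii) all fail. Then $\zeta$ vanishes on a ball of radius $2\epsilon$ about some $t_0$, and by symmetry also on the ball of that radius about $-t_0$. Let $V$ be the open ball of radius $\epsilon$ about $t_0$.

*A band-limited source.* We use the classical product construction (cf. [24]). Put $\theta_1(t)=\theta(\sqrt k\,t)+\sqrt t$. For integers $j\ge j_0>\theta(0)$, define $\tau_j$ by $\theta_1(\tau_j)=j$, and put $a_j=e/\tau_j$. Then
$$\sum_{j\ge j_0}a_j=e\sum_{j\ge j_0}\int_{\tau_j}^\infty t^{-2}dt\le e\int_{\tau_{j_0}}^\infty\theta_1(t)t^{-2}dt,$$
which tends to zero as $j_0\to\infty$. The function
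$$f(t)=\prod_{j\ge j_0}\frac{\sin a_jt}{a_jt}$$
is the characteristic function of a random variable bounded by $\sum a_j$. Each factor with $\tau_j\le|t|$ has modulus at most $1/e$, so $|f(t)|\le\min(1,e^{j_0-\theta_1(|t|)})$.

Let $\psi$ be the probability density proportional to $\prod_{i=1}^kf(x_i)^2$. It is smooth and bounded, has moments of all orders, and defines a source $P_0\in\mathcal P_{r,\theta}$. For large $j_0$, the transform $\hat\psi$ is supported in the ball of radius $\epsilon$ about the origin. Consequently,
$$(\psi(x)e^{ia\cdot x})*H=0\qquad\text{for all }a\in V. \tag{8}$$
In particular, $\int\psi(x)e^{ia\cdot x}dx=0$. For $a\in V$ and real $\omega$, the functions
$$p_\pm(x)=\psi(x)\,[1\pm\cos(a\cdot x+\omega)] \tag{9}$$
are therefore densities of sources $P_\pm\in\mathcal P_{r,\theta}$. Their average is $P_0$, and $P_+*H=P_-*H$.

*Choice of the frequency.* Let $Q_0$ be optimal for $P_0$. Choose an index $j$ that is received with positive probability, and put $c=c_j$ and
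$$u(x)=\psi(x)\int p(j\,|\,Q_{0,C}(x+z))\,H(dz).$$
Then $0\le u\le\psi$ and $\int u>0$. Integrating the bounded function $p(j|Q_{0,C}(y))$ against (8) gives
$$\hat u(a)=0\qquad(a\in V). \tag{10}$$

Put $v(x)=\nabla\rho(x-c)\,u(x)$. This vector function is integrable and has moments of all orders. With the encoder fixed, $D_{P_0}(Q_0)$ depends on the $j$th codevector only through $\int\rho(x-c)u(x)\,dx$. Optimality and (2) give $\int v=0$.

We claim that $\hat v(a)\ne0$ for some $a\in V$. Suppose not. Multiplication by a coordinate corresponds to differentiation of the transform, so the transform of
$$(x-c)\cdot v(x)=r\|x-c\|^ru(x)$$
would vanish on $V$ as well. By (10), Lemma 3 applied to $u(\cdot+c)$ would give $u=0$, a contradiction.

Fix such an $a$, and choose $\omega$ so that $\int v(x)\cos(a\cdot x+\omega)\,dx\ne0$. By (2) and (9), the negative of this integral is the gradient of $D_{P_+}(Q_0)$ with respect to $c_j$. Hence $Q_0$ is not optimal for $P_+$, and
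$$D_N^*(P_+)+D_N^*(P_-)<D_{P_+}(Q_0)+D_{P_-}(Q_0)=2D_N^*(P_0).$$
The two sources are confusable, and (4) completes the proof. ∎

### B. Other Distortion Measures

For noise with a bounded, almost everywhere positive density, condition (5) is exactly what is needed for consistency at all numbers of levels.

**Theorem 3:** Let $\rho$ be regular of order $r$, and let the noise have a bounded density $h$ that is positive almost everywhere. If (5) fails, there are two sources with finite moments of all orders that are confusable over the noiseless channel for all sufficiently large $N$. The gap $\eta$ stays bounded away from zero as $N\to\infty$.

*Proof:* Since (5) fails and $S$ is closed, there are $t$ and $s\in\Lambda$ with $\zeta(t)\ne0$ and $t+s\notin S$. Necessarily $s\ne0$, so $s$ belongs to the spectrum of some partial derivative $\partial_i\rho$. That spectrum is symmetric. We can therefore choose a Schwartz function $\varphi$ with $\int\varphi\,\partial_i\rho\,dx\ne0$ and with $\hat\varphi$ supported so near $s$ that the transform of $\Delta(x)=e^{-it\cdot x}\varphi(x)$ vanishes on $S$. Then
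$$\Delta*h=0,\qquad(\Delta\,\partial_i\rho)*h\ne0, \tag{11}$$
the latter because its transform at $t$ is nonzero. Passing to the real or imaginary part and rescaling, we may assume that $\Delta$ is real and $\int|\Delta|=1$. By (11), $\int\Delta=0$.

Let $u_\epsilon$ be the uniform density on the ball of radius $\epsilon<1$ about the origin, and put $p_\epsilon=(1-\epsilon)u_\epsilon+\epsilon|\Delta|$. The functions $p_\epsilon\pm\epsilon\Delta$ are densities with moments of all orders, and they induce the same distribution of $Y$. Define
$$F_\epsilon(y,c)=\int\rho(x-c)h(y-x)p_\epsilon(x)\,dx,\qquad T(y,c)=\int\rho(x-c)h(y-x)\Delta(x)\,dx.$$
By (2), both are continuously differentiable in $c$. By (11), $\nabla_cT(y,0)\ne0$ on a set of positive Lebesgue measure.

Since $F_\epsilon(y,c)\to\infty$ as $\|c\|\to\infty$, there is a measurable minimizer $c_\epsilon(y)$. Let $y$ be a Lebesgue point of $h$ with $h(y)>0$. As $\epsilon\to0$, we have $F_\epsilon(y,0)\to0$, while, uniformly in $c$,
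$$F_\epsilon(y,c)\ge(h(y)+o(1))\min_{\|x\|\le\epsilon}\rho(x-c).$$
Thus $c_\epsilon(y)\to0$ for almost every $y$. We can therefore fix $\epsilon\in\{1/2,1/3,\dots\}$ such that $\nabla_cT(y,c_\epsilon(y))\ne0$ on a set of positive measure. On this set $c_\epsilon(y)$ does not minimize $F_\epsilon+\epsilon T$. Hence the inequality
$$\inf_c(F_\epsilon+\epsilon T)+\inf_c(F_\epsilon-\epsilon T)\le2\inf_cF_\epsilon,$$
which holds for every $y$, is strict on a set of positive measure.

Let $P_0$ and $P_\pm$ have densities $p_\epsilon$ and $p_\epsilon\pm\epsilon\Delta$, and write $D_\infty^*(P)=E\inf_cE[\rho(X-c)|Y]$. Integration over $y$ gives
$$D_\infty^*(P_+)+D_\infty^*(P_-)<2D_\infty^*(P_0).$$
Finally, $D_N^*(P)\downarrow D_\infty^*(P)$ for each $P\in\mathcal P_r$. This follows from dominated convergence, using the first $N$ points of a dense sequence as codevectors. ∎

**Corollary 2:** A regular distortion measure of order $r$ admits a consistent design on $\mathcal P_r$ for every noise, every $N$, and every channel if and only if it is a polynomial.

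*Proof:* Polynomials satisfy (5). Conversely, apply Theorem 3 to $h(z)=\prod_i\sin^2z_i/(\pi z_i^2)$. Here $S=[-2,2]^k$, so (5) forces $\Lambda=\{0\}$. ∎

## V. RATE OF CONVERGENCE

The compactness argument of Lemma 2 gives no rate. For polynomial distortion measures it can be replaced by an inequality that needs no lower bound on $|\zeta|$.

**Theorem 4:** Let $\rho$ be a polynomial that is regular of order $r$, and let $n>2r+3k$ be an integer. Assume that $E\|\nu\|^n<\infty$ and $|\zeta(t)|=O(\|t\|^{-n})$. Then for every $A>0$ there is a design such that, for all sources with $E\|X\|^n\le A$ and all $m\ge2$,
$$ED_P(Q_m)-D_N^*(P)\le C\,m^{-\frac12+\frac{2r+3k}{2n}}.$$
The constant $C$ depends only on $k$, $n$, $A$, $\rho$, and $H$.

For example, let the noise have a band-limited density with moments of all orders, such as $\psi$ above. For even $r$ and large $n$, the exponent is then arbitrarily close to $1/2$, the exponent obtained in [8, Theorem 3] from *clean* samples of a bounded source. For every other $r\le n$ and sufficiently large $A$, the same class of sources contains a confusable pair by Theorem 2, so no design converges at all.

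The proof uses an inequality of Landau–Kolmogorov type for products.

**Lemma 4:** Let $f,g:\mathbb R^k\to\mathbb C$ have continuous derivatives of all orders $0,\dots,n$, bounded by $K$. For every multi-index $\alpha$ with $|\alpha|<n$,
$$\sup|f\,\partial^\alpha g|\le C(k,n,K)\,(\sup|fg|)^{1-|\alpha|/n}.$$

*Proof:* Put $\gamma=\sup|fg|$. We may assume $\gamma\le1$. Fix $t$ and $0<\tau\le1$. Let $f_0,g_0$ be the Taylor polynomials of degree $n-1$, at $s=0$, of $f(t+\tau s)$ and $g(t+\tau s)$. In the supremum norm on the unit ball, $\|f_0g_0\|\le\gamma+C\tau^n$.

A product of nonzero polynomials is nonzero. Compactness of the unit sphere in the space of polynomials of degree less than $n$ therefore gives $\|f_0\|\,\|g_0\|\le C\|f_0g_0\|$. It follows that
$$\tau^{|\alpha|}|f(t)\partial^\alpha g(t)|=|f_0(0)\,\partial^\alpha g_0(0)|\le C(\gamma+\tau^n).$$
Take $\tau=\gamma^{1/n}$, or let $\tau\to0$ if $\gamma=0$. ∎

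*Proof of Theorem 4:* Let $\mu_m$ be the empirical distribution of the data, and fix a weakly dense sequence in the class $\{P':\int\|x\|^ndP'\le A\}$. Let $P_m$ be its first member that comes within $1/m$ of minimizing
$$\sup_{\|t\|\le m}|\hat P'(t)\zeta(t)-\hat\mu_m(t)|.$$
Put $b=m^{1/(2n)}$. Let $Q_m$ come within $1/m$ of minimizing $D_{P_m}$ among quantizers whose codevectors have norm at most $b$.

Put $\Delta=P-P_m$, $\gamma=\sup|\zeta\hat\Delta|$, and $W=\sup_{\|t\|\le m}|\hat P\zeta-\hat\mu_m|$. The function $\hat P\zeta-\hat\mu_m$ has Lipschitz constant at most $E\|Y\|+m^{-1}\sum_i\|Y_i\|$. Hoeffding's inequality on a grid of mesh $1/m$ thus gives $EW\le C\sqrt{\log m/m}$. By the choice of $P_m$ and the decay of $\zeta$, we have $\gamma\le2W+C/m$. Hence
$$E\gamma\le C\sqrt{\log m/m}. \tag{12}$$

Since $\zeta$ is integrable, the noise has a density $h$. For $|\alpha|\le r$, let $u_\alpha=(x^\alpha\Delta)*h$. The moment conditions allow us to apply Lemma 4 to $\zeta$ and $\hat\Delta$. Since $\gamma\le2$,
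$$|\hat u_\alpha(t)|=|\zeta(t)\,\partial^\alpha\hat\Delta(t)|\le C\min(\gamma^{1-r/n},\|t\|^{-n}).$$
Fourier inversion gives $\|u_\alpha\|_\infty\le C\gamma^{(1-r/n)(1-k/n)}$.

The moment conditions also give $\int\|y\|^{n-r}|u_\alpha(y)|\,dy\le C$, so that $\|u_\alpha\|_1\le CR^k\|u_\alpha\|_\infty+CR^{r-n}$ for every $R>0$. Optimizing over $R$ yields $\|u_\alpha\|_1\le C\gamma^\lambda$, where
$$\lambda=\Big(1-\frac rn\Big)\Big(1-\frac kn\Big)\Big(1-\frac k{n-r+k}\Big)>1-\frac{r+3k}n. \tag{13}$$

If the codevectors of $Q$ have norm at most $b$, then
$$\sum_jp(j|Q_C(y))\,\rho(x-c_j)=\sum_{|\alpha|\le r}a_\alpha(y)x^\alpha\qquad\text{with }|a_\alpha|\le Cb^r.$$
Uniformly over these quantizers, therefore,
$$|D_P(Q)-D_{P_m}(Q)|=\Big|\sum_\alpha\int a_\alpha u_\alpha\,dy\Big|\le Cb^r\gamma^\lambda. \tag{14}$$

It remains to bound the cost of restricting the codevectors. By regularity, there are $\kappa>0$ and $b_0$ such that $\rho(x)\le\rho(x-c)$ whenever $b\ge b_0$, $\|c\|>b$, and $\|x\|\le\kappa b$. Replacing all codevectors of norm greater than $b$ by $0$ thus increases the distortion by at most
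$$E[\rho(X)I_{\{\|X\|>\kappa b\}}]\le Cb^{r-n}.$$
For $b<b_0$ the bound $Cb^{r-n}$ holds after enlarging $C$. Together with (12), (14), and Jensen's inequality, this gives
$$ED_P(Q_m)-D_N^*(P)\le Cb^r\Big(\frac{\log m}m\Big)^{\lambda/2}+Cb^{r-n}+\frac1m.$$
The strict inequality in (13) absorbs the logarithm. ∎

## VI. CONCLUSION

For squared error, and for regular polynomial distortion measures in general, optimal quantizers can be learned from noisy data under any known independent additive noise. For power distortions whose exponent is not an even integer, they can be learned on $\mathcal P_{r,\theta}$ exactly when the source itself is identifiable. Neither the number of levels nor the channel changes this criterion.

For general distortion measures, the necessity of (5) was proved only for noise with a bounded, almost everywhere positive density and for large $N$. The exact criterion for singular noise, or for one fixed $N$, remains open. We do not claim that the exponent in Theorem 4 is the best possible for a given $n$, and the computational cost of the designs has not been addressed.

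## APPENDIX
## PROOF OF LEMMA 3

The argument uses inversion in a sphere, following the idea of Riesz [18]. Write $r=2l+s$ with $l\ge0$ an integer and $0<s<2$, and put $w=\|x\|^{2l}u$. Then $\hat w=(-\nabla^2)^l\hat u$ vanishes on the given open set, as does the transform of $\|x\|^sw$. After multiplying $w$ by a complex exponential, we may assume that both vanish on $\{\|t\|<2\delta\}$.

By homogeneity and rotational symmetry, there is $\kappa>0$ such that
$$\|x\|^s=\kappa\int(1-\cos\tau\cdot x)\,\|\tau\|^{-\beta}d\tau,\qquad\beta=k+s.$$
Multiply by $w(x)e^{it\cdot x}$ and integrate. For $\|t\|<\delta$, Fubini's theorem gives
$$0=\int\Big[\hat w(t)-\frac{\hat w(t+\tau)+\hat w(t-\tau)}2\Big]\|\tau\|^{-\beta}d\tau=-\int\hat w(\tau)\|\tau-t\|^{-\beta}d\tau.$$

For $\|t\|<\delta$ and $j\ge|\alpha|$, define
$$I_{\alpha,j}(t)=\int\hat w(\tau)\,(\tau-t)^\alpha\|\tau-t\|^{-\beta-2j}d\tau.$$
These integrals converge absolutely and can be differentiated under the integral sign, because $\hat w$ is bounded, it vanishes for $\|\tau\|<2\delta$, and $\beta>k$. We have shown that $I_{0,0}=0$. Since
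$$\nabla^2\|z\|^{-a}=a(a+2-k)\|z\|^{-a-2}$$
and the coefficient is nonzero for $a\ge\beta$, it follows that $I_{0,j}=0$ for all $j$. Next,
$$\partial_{t_i}I_{\alpha,j}=(\beta+2j)I_{\alpha+e_i,j+1}-\alpha_iI_{\alpha-e_i,j},$$
where the last term is absent if $\alpha_i=0$. Induction on $|\alpha|$ gives $I_{\alpha,j}=0$ whenever $j\ge|\alpha|$. Taking $t=0$ and $j=|\alpha|$, we obtain
$$\int\Big(\frac{\tau}{\|\tau\|^2}\Big)^\alpha\hat w(\tau)\|\tau\|^{-\beta}d\tau=0\qquad\text{for every }\alpha.$$

The image of the finite complex measure $\hat w(\tau)\|\tau\|^{-\beta}d\tau$ under the injective map $\tau\mapsto\tau/\|\tau\|^2$ thus has compact support and vanishing moments. By the Weierstrass approximation theorem it is zero. Hence $\hat w=0$, and $u=0$ almost everywhere. ∎
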